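# Performance Limits of MultiPass Lasso Near One Measurement per Nonzero Entry

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how close the MultiPass Lasso (MPL) algorithm of Jin and Rao can come to recovering a $k$-sparse signal from $k$ Gaussian measurements. Let the number of measurements $n$ be proportional to the signal length, let MPL run for $L$ passes, and let the nonzero magnitudes have dynamic range at most $D$. We prove that the smallest attainable value of $1-k/n$ is $\exp(-(1+o(1))\sqrt R)$ as $R\to\infty$, where $R=\frac L2(1-D^{-2/L})$. Thus, $(1+\epsilon)k$ measurements suffice for exact recovery of suitable signals, with a number of passes and a dynamic range that do not grow with the dimension. The converse holds for every signal and every finite-precision choice of the regularization parameters, even one made in hindsight. Both directions rest on a structural property of MPL: the passes disturb the distribution of the projected matrix in only one direction, and this disturbance fades as the residual shrinks.**

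***Index Terms*—Sparse signal recovery, MultiPass Lasso, dynamic range, phase transition, group detector**

## I. Introduction

Consider the exact recovery of a signal $x\in\mathbb R^m$ with $k$ nonzero entries from the noiseless measurements

$$Y=Ax,$$

where $A\in\mathbb R^{n\times m}$ has independent $\mathcal N(0,1)$ elements and $n/m\to\delta\in(0,1)$. If the nonzero entries range over intervals, no method works with $n<k$. Basis Pursuit stops well short of this limit, at the Donoho–Tanner threshold [2], whatever the nonzero magnitudes are. The MultiPass Lasso (MPL) algorithm [1] was designed to profit from unequal magnitudes. It runs the Lasso, projects out the selected columns, and repeats. Its analysis in [1], which builds on [3], treats two magnitudes and two passes, and requires that no false index be selected.

Earlier work that improves on Basis Pursuit in this regime falls broadly into two groups. The first group keeps the Gaussian matrix. Two-step reweighted $\ell_1$ minimization has a strictly better threshold for certain amplitude distributions [4], and message passing with nonconvex or Bayesian denoisers also improves the threshold [5], [6]. The second group reaches $n\approx k$ by using a spatially coupled matrix and a decoder matched to the signal distribution [6], [7]. Sequential methods have mostly been analyzed with correlation detectors. The closest to this work is Stagewise Orthogonal Matching Pursuit [8], whose analysis uses a budget of false alarms and a conditioned Gaussian description of the stages. Decaying power profiles are known to help such detectors when $n$ is of order $k\log m$ or $k\log(m/k)$ [9], [10].

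In this work, we ask how many passes, and how much dynamic range, MPL needs in order to operate at $k=(1-\eta)n$ for small $\eta$. To our knowledge, this question has not been considered. The main contributions are as follows. First, we show that MPL succeeds on an explicit class of signals if

$$R(L,D)\triangleq\frac L2\left(1-D^{-2/L}\right)$$

slightly exceeds $\log^2(1/\eta)$. Second, we show that MPL fails on every signal if $R(L,D)$ is slightly smaller. False selections are permitted in both results. Third, we show that the projected matrices remain nearly isometric throughout the run, although the projections depend on the data.

Section II formulates the problem and states the main results. Section III describes the projected matrices. Section IV concludes the paper. The proofs are given in the appendices.

*Notations.* Let $\mathcal T=\mathrm{supp}(x)$. Indices in $\mathcal T$ are called true, and the others false. The dynamic range of $x$ is $\max_{i,j\in\mathcal T}|x_i|/|x_j|$. We allow $D=\infty$, with $R(L,\infty)=L/2$. Let $A_i$ denote the $i$th column of $A$, and $P^\perp_{\mathcal S}$ the projection onto the orthogonal complement of the columns of $A_{\mathcal S}$. Subvectors are padded with zeros when needed. Let $\|\cdot\|$ denote the Euclidean or operator norm. Logarithms are natural, and $a\triangleq\log(1/\eta)$.

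The parameters $\delta$ and $\epsilon\in(0,\frac1{10})$ are fixed, and $a$ is assumed large in terms of them. The positive constants $c,C$ depend only on $\delta$ and $\epsilon$, and $o(1)$ refers to $a\to\infty$. An event holds with high probability (w.h.p.) if its probability tends to one, uniformly in $x$, as $m\to\infty$ with $\eta,L,D$ fixed.

## II. Passes, Dynamic Range, and Measurements

### A. Motivation

The following heuristic explains the form of the answer. Each false selection consumes a measurement, so MPL can afford only $\eta n$ of them. Every pass must therefore use a threshold of about $\sqrt{2a}$ standard deviations of the interference.

Suppose that the magnitudes fall by a factor $\rho=D^{-1/L}$ from one cluster to the next. With $\nu$ dimensions left, a cluster then clears the threshold only if it has at most about $(1-\rho^2)\nu/(2a)$ entries. Reducing $\nu$ from $n$ to $\eta n$ takes about $2a^2/(1-\rho^2)$ passes, which suggests $R(L,D)\approx a^2$.

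This reasoning treats each projected matrix as a fresh Gaussian matrix, which it is not, and it considers only one type of signal. The proofs address both points.

### B. Problem Formulation

We absorb the factor $n$ of [1] into the regularization parameter. Let $\mathcal S_0=\emptyset$, and define

$$y_l=P^\perp_{\mathcal S_l}Y,\qquad A^{(l)}=P^\perp_{\mathcal S_l}A,\qquad n_l=n-|\mathcal S_l|,\qquad x^{(l)}=x_{\mathcal S_l^c}.$$

Thus $y_l=A^{(l)}x^{(l)}$. For $\lambda_l>0$, the $l$th pass computes

$$X^{(l)}=\arg\min_{v}\ \tfrac12\|y_{l-1}-A^{(l-1)}v\|^2+\lambda_l\|v\|_1$$

and sets $\mathcal B_l=\mathrm{supp}(X^{(l)})$ and $\mathcal S_l=\mathcal S_{l-1}\cup\mathcal B_l$. In terms of the Lasso residual $r_l=y_{l-1}-A^{(l-1)}X^{(l)}$, the optimality conditions are

$$\|A^\intercal r_l\|_\infty\le\lambda_l,\qquad A_i^\intercal r_l=\lambda_l\,\mathrm{sgn}(X_i^{(l)})\quad\text{for } i\in\mathcal B_l.\tag{1}$$

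A pass is allowed to select nothing, and nothing more is selected once $y_l=0$. The output is the least squares fit on $\mathcal S_L$.

For a design with a joint density, almost surely, the Lasso solution is unique for every response and every $\lambda>0$, and its active columns are linearly independent [11]. Conditionally on $A_{\mathcal S}$, this applies to any set of columns of $P^\perp_{\mathcal S}A_{\mathcal S^c}$. Hence $|\mathcal S_L|\le n$, and MPL recovers $x$ if and only if $\mathcal T\subseteq\mathcal S_L$.

To describe the tuning, let $\Gamma\subset(0,\infty)$ be a deterministic finite set with $(\log|\Gamma|)/m\to0$. It may depend on $x$. A *schedule* specifies, for each $l\le L$, a number $\gamma_l\in\Gamma$ and one of the two forms

$$\lambda_l=\gamma_l,\qquad \lambda_l=\gamma_l\|A^\intercal y_{l-1}\|_\infty .$$

The second form includes the rule of [1]. In the converse, the schedule may be chosen after seeing $A$ and $x$. This covers every data-dependent rule whose output has a sublinear number of bits.

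### C. Main Results

Let $\rho$ be the point of $[\epsilon,1-\epsilon]$ nearest to $D^{-1/L}$. Define

$$\beta=\frac{1-\rho^2}{2(1+4\epsilon)a},\qquad K=\min\{l:(1-\beta)^l\le\eta\},\qquad N_l=\lfloor n(1-\beta)^l\rfloor\quad(0\le l\le K).$$

A signal is *layered* if its support is a disjoint union of clusters $\mathcal T_1,\dots,\mathcal T_K$ with

$$|\mathcal T_l|=N_{l-1}-N_l,\qquad (1-\epsilon/4)\rho^l\le|x_i|\le\rho^l\quad\text{for } i\in\mathcal T_l .$$

The locations and signs are arbitrary.

**Theorem 1.** *There exists $\eta_0(\delta,\epsilon)>0$ such that the following holds for $\eta<\eta_0$. Suppose that*

$$R(L,D)\ge(1+10\epsilon)\log^2(1/\eta).$$

*Then $K+2\le L$, and every layered signal has $k\ge(1-\eta)n$ and dynamic range at most $D$. Any fixed layered signal is recovered exactly, w.h.p., by MPL with*

$$\lambda_l=(1-\epsilon/2)\rho^lN_{l-1}\quad(l\le K+1),\qquad\lambda_{K+2}=1.$$

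**Theorem 2.** *There exists $\eta_0(\delta,\epsilon)>0$ such that the following holds for $\eta<\eta_0$. Suppose that*

$$R(L,D)\le(1-\epsilon)\log^2(1/\eta).$$

*Fix any signal with $k\ge(1-\eta)n$ and dynamic range at most $D$. Then, w.h.p., no schedule makes MPL recover it within $L$ passes.*

Let $\eta^*(L,D)$ be the infimum of those $\eta$ for which, w.h.p., some $L$-pass schedule recovers a suitable fixed signal with $k\ge(1-\eta)n$ and dynamic range at most $D$. The two theorems give the following answer to our question.

**Corollary 1.** *For every $\delta\in(0,1)$, as $\min(L,D)\to\infty$,*

$$\log\frac1{\eta^*(L,D)}\sim\sqrt{\frac L2\left(1-D^{-2/L}\right)}.$$

### D. Observations

*1) The Role of $L$:* With unrestricted dynamic range, $\log(1/\eta^*)\sim\sqrt{L/2}$. The gap to $k=n$ therefore closes faster than any power of $L$, but no signal makes it close exponentially.

*2) The Role of $D$:* As $L$ grows, $R(L,D)$ increases to $\log D$. Hence a dynamic range of $\exp((1+o(1))\log^2(1/\eta))$ is necessary and sufficient. In the multiuser picture of [1], $\log D=\frac12\log D^2$ plays the role of a sum capacity. Each pass spends $\frac12\log\rho^{-2}$ of it and gains $\frac12(1-\rho^2)$.

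*3) False Selections:* Theorem 1 tolerates false indices, to which the final least squares step assigns zero coefficients. This is why neither $L$ nor $D$ depends on $m$.

*4) Scope:* The schedule in Theorem 1 uses the sizes and levels of the clusters. Theorem 2 concerns MPL and does not restrict other decoders. The results identify the leading constant as $\eta\to0$ and are not intended as numerical predictions for small $L$.

## III. The Measurement Matrix After Projection

The first lemma relates the number of selected indices to the decay of the residual.

**Lemma 1.** *We have $\|r_l\|\le\|y_{l-1}\|$. Suppose that $y_{l-1}\ne0$, $\lambda_l\ge\alpha\|r_l\|$, and $\mathcal B\subseteq\mathcal B_l$. If $\|A^{(l-1)}_{\mathcal B}\|^2\le\kappa n_{l-1}$, then*

$$\frac{\alpha^2|\mathcal B|}{\kappa n_{l-1}}\le1-\frac{\|y_l\|^2}{\|y_{l-1}\|^2}.\tag{2}$$

*The same holds for a Lasso restricted to a subset of the columns.*

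The second lemma shows that the earlier passes affect the distribution of $A^{(l)}$ only along $y_l$. It is in the spirit of the Gaussian conditioning in [8], [12], [13]. What is specific to MPL is that a single direction remains, however many passes have been made.

**Lemma 2.** *Fix a schedule, an index $l\ge0$, and a set $\mathcal S$ with $\mathcal T\not\subseteq\mathcal S$ and $\nu=n-|\mathcal S|\ge1$. Let $Q$ project onto the orthogonal complement of $\mathrm{span}(A_{\mathcal S},Y)$. Let $\Pi$ project $\mathbb R^{\mathcal S^c}$ onto the orthogonal complement of $x_{\mathcal S^c}$. Given $\mathcal S_l=\mathcal S$, the Gram matrix of $QA_{\mathcal S^c}$ is distributed as that of $G\Pi$, where $G$ is a standard Gaussian matrix with $\nu-1$ rows.*

The remaining direction matters, because the next pass correlates the columns with it. To control it, we use the following definitions. Call $\mathcal S$ *admissible* if

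$$\mathcal T\not\subseteq\mathcal S,\qquad|\mathcal T\cup\mathcal S|\le n,\qquad\nu=n-|\mathcal S|\ge\eta n/2.$$

Relative to such a set:

- A set $\mathcal U\subseteq\mathcal S^c$ is *$t$-light* if $|\mathcal U\cap\mathcal T|\le t\nu a^{-1/2}$ and $|\mathcal U\setminus\mathcal T|\le t\nu a^{-3/2}$.
- A vector is *$t$-light* if it is a multiple of $x_{\mathcal S^c}$ plus a vector supported on a $t$-light set.
- A vector is *thin* if it vanishes on $\mathcal S$ and has at most $3\nu a^{-3/2}$ nonzero entries outside $\mathcal T$.

Every 3-light vector is thin. The phrase "at time $l$" means relative to $\mathcal S_l$.

**Proposition 1.** *Fix $x$. W.h.p., the following holds for every schedule and every $0\le l\le L$ such that*

$$\mathcal S_l\text{ is admissible},\qquad|\mathcal S_l\setminus\mathcal T|\le n_l/a^2,\qquad\lambda_j\ge\sqrt a\,\|r_j\|\ \text{ for all } j\le l.\tag{3}$$

*(a) If $v$ is thin at time $l$, then $\|A^{(l)}v\|\le4\sqrt{n_l}\|v\|$.*

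*(b) If $v$ is 1-light at time $l$, then $\big|\|A^{(l)}v\|-\sqrt{n_l}\|v\|\big|\le2a^{-1/5}\sqrt{n_l}\|v\|$.*

*(c) Let $\mathcal U$ be $\frac12$-light at time $l$, and let $b\le n_la^{-3/2}/8$ be a positive integer. If $h$ vanishes on $\mathcal S_l$ and $\|h_{\mathcal U^c}\|_1\le\sqrt b\|h_{\mathcal U}\|$, then $\|A^{(l)}h\|\ge\sqrt{n_l}\|h_{\mathcal U}\|/3$.*

The proof applies Lemma 2 at a slightly earlier time. Few columns have been selected since that time, but by Lemma 1 the exceptional direction has already been almost entirely projected out.

## IV. Conclusion

We determined, to leading order, the tradeoff among passes, dynamic range, and measurements for MPL near $n=k$. The two resources enter only through $R(L,D)$, which must reach $\log^2(1/\eta)$. The exact threshold for a small number of passes and the effect of measurement noise remain open.

## References

[1] Y. Jin and B. D. Rao, "MultiPass Lasso algorithms for sparse signal recovery," *Proc. IEEE ISIT*, 2011.

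[2] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[3] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[4] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," *arXiv:1111.1396*.

[5] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *arXiv:1111.1041*.

[6] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[7] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

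[8] D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[9] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," *IEEE Trans. Sig. Proc.*, vol. 60, 2012.

[10] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[11] R. J. Tibshirani, "The lasso problem and uniqueness," *Electron. J. Statist.*, vol. 7, 2013.

[12] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

[13] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

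[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[15] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## Appendix A: Proofs for Section III

*Proof of Lemma 1:* Comparing the objective at $X^{(l)}$ and at $0$ gives the first claim. For (2), we may assume $\mathcal B\neq\emptyset$, so that $r_l\ne0$. The vector $u=A^{(l-1)}_{\mathcal B}\mathrm{sgn}(X^{(l)}_{\mathcal B})$ lies in the span of $A_{\mathcal S_l}$, and $u^\intercal r_l=\lambda_l|\mathcal B|$ by (1). Since $y_l=P^\perp_{\mathcal S_l}r_l$,

$$\|r_l\|^2-\|y_l\|^2\ge\frac{(u^\intercal r_l)^2}{\|u\|^2}\ge\frac{\alpha^2|\mathcal B|}{\kappa n_{l-1}}\|r_l\|^2.$$

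Divide by $\|r_l\|^2$ and use the first claim. ∎

*Proof of Lemma 2:* Condition on $(A_{\mathcal S},Y)$, or equivalently on $(A_{\mathcal S},A_{\mathcal S^c}x_{\mathcal S^c})$. The rows of $A_{\mathcal S^c}\Pi$ remain independent $\mathcal N(0,\Pi)$ vectors. The projection $Q$ is now fixed and almost surely has rank $\nu-1$. Also, $QA_{\mathcal S^c}=QA_{\mathcal S^c}\Pi$. Hence this matrix has the stated Gram distribution and is conditionally independent of $(I-Q)A_{\mathcal S^c}$.

The event $\mathcal S_l=\mathcal S$ holds exactly when there are vectors $X^{(1)},\dots,X^{(l)}$ whose supports partition $\mathcal S$ and which satisfy (1). The corresponding $y_j$ and $r_j$ all lie in $\mathrm{span}(A_{\mathcal S},Y)$. Both (1) and the values $\lambda_j$ involve the other columns only through inner products with these vectors. The event is therefore determined by $A_{\mathcal S}$, $Y$, and $(I-Q)A_{\mathcal S^c}$. ∎

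*Proof of Proposition 1:* We use the following bound [14]. Let $G$ be a standard Gaussian matrix with $N$ rows, and fix a $d$-dimensional subspace. With probability at least $1-2e^{-t^2/2}$, every unit vector $v$ in that subspace satisfies $\big|\|Gv\|-\sqrt N\big|\le\sqrt d+t$.

Fix a schedule and a time $j$, and condition on $\mathcal S_j=\mathcal S$ for an admissible $\mathcal S$. Since $|\mathcal T\setminus\mathcal S|\le\nu$ and $m/\nu\le Ce^a$, there are at most $\exp(C\nu a^{-1/2}\log a)$ sets that are 3-light. Apply Lemma 2 and the bound above with $t=a^{-1/5}\sqrt\nu/2$. Except with probability $\exp(-c\nu a^{-2/5})$, the matrix $H=QA$ satisfies

$$\big|\|Hw\|-\sqrt\nu\|\Pi w\|\big|\le a^{-1/5}\sqrt\nu\|\Pi w\|\quad\text{for all 3-light } w,\tag{4}$$

$$\|Hw\|\le3\sqrt\nu\|w\|\quad\text{for all thin } w.\tag{5}$$

Here the subspaces have dimension at most $6\nu a^{-1/2}$ in (4) and at most $(1+o(1))\nu$ in (5). The failure probability is exponentially small in $m$, and there are only $(2|\Gamma|)^L$ schedules. Thus, w.h.p., (4) and (5) hold for all schedules at all times $j$ with $\mathcal S_j$ admissible. By the same argument, they also hold at time $0$ with $A$ and $I$ in place of $H$ and $\Pi$.

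The rest is deterministic. Condition (3) at time $l$ implies (3) at earlier times, so we use induction on $l$. By (a) at earlier times and Lemma 1 with $\kappa=16$, every pass $i\le l$ satisfies

$$|\mathcal B_i|\le\frac{17n_{i-1}}a,\qquad\|y_i\|^2\le\exp\left(-\frac{a|\mathcal B_i\cap\mathcal T|}{16n_{i-1}}\right)\|y_{i-1}\|^2.\tag{6}$$

First, suppose that $n_l>(1-a^{-1/2})n$. We have $\|A^{(l)}v\|\le\|Av\|$. Moreover, $A^{(l)}v=Aw$ for some $w$ that agrees with $v$ outside $\mathcal S_l$, so $\|w\|\ge\|v\|$. If $v$ is 1-light at time $l$, then $v$ and $w$ are 3-light at time $0$. The bounds for $A$ give (a) and (b).

Otherwise, let $j$ be the largest index with $n_l\le(1-a^{-1/2})n_j$. By (6), $n_l\ge(1-2a^{-1/2})n_j$. Passes $j+1,\dots,l$ select at least $a^{-1/2}n_j/2$ true indices, so (6) also gives

$$\omega\triangleq\|y_l\|/\|y_j\|\le e^{-\sqrt a/64}.$$

Take $H$ and $\Pi$ at time $j$, and let $u=y_j/\|y_j\|$. Then $A^{(j)}=H+uu^\intercal A^{(j)}$ and $\|P^\perp_{\mathcal S_l}u\|=\omega$. A vector $v$ that is thin at time $l$ is also thin at time $j$, so

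$$\|A^{(l)}v\|\le\|Hv\|+4\omega\sqrt{n_j}\|v\|.$$

Together with (5), this proves (a). A vector that is 1-light at time $l$ is 3-light at time $j$, so (4) gives the upper bound in (b).

For the lower bound, let $v$ be 1-light at time $l$, and put $M=\|A^{(l)}v\|$. Write $A^{(l)}v=A^{(j)}w$, where $w-v$ is supported on $\mathcal S_l\setminus\mathcal S_j$. Decompose $w=sx^{(j)}+\Pi w$ with $s\in\mathbb R$. Both $w$ and $\Pi w$ are 3-light at time $j$. Since $\|Hw\|\le M$, (4) and (a) yield

$$\|\Pi w\|\le\frac M{(1-a^{-1/5})\sqrt{n_j}},\qquad|s|\,\|y_j\|\le M+4\sqrt{n_j}\|\Pi w\|\le6M.$$

Restricting $w$ to $\mathcal S_l^c$, we obtain

$$\|v\|\le\frac M{(1-a^{-1/5})\sqrt{n_j}}+6M\frac{\|x^{(l)}\|}{\|y_j\|}.\tag{7}$$

Apply (7) first to $v=x^{(l)}$, for which $M=\omega\|y_j\|$. This gives $\|x^{(l)}\|/\|y_j\|\le2\omega/\sqrt{n_j}$. Substituting this back into (7) completes the proof of (b).

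For (c), we use the block decomposition of [15]. Sort the entries of $h$ outside $\mathcal U\cup\mathcal S_l$ by decreasing magnitude, and split them into blocks $\mathcal U_1,\mathcal U_2,\dots$ of size $4b$. Then

$$\sum_{i\ge2}\|h_{\mathcal U_i}\|\le\|h_{\mathcal U^c}\|_1/\sqrt{4b}\le\|h_{\mathcal U}\|/2.$$

The set $\mathcal U\cup\mathcal U_1$ and each $\mathcal U_i$ are 1-light. By (b), $\|A^{(l)}h\|\ge(\frac12-3a^{-1/5})\sqrt{n_l}\|h_{\mathcal U}\|$. ∎

## Appendix B: Proof of Theorem 1

We ignore the rounding in $N_l$, whose effect vanishes as $m\to\infty$. Set $N_l=n$ for $l<0$ and $N_l=N_K$ for $l>K$.

### A. Parameters

We have $k=n-N_K\ge(1-\eta)n$, and the dynamic range is at most $\rho^{-K}$. Also,

$$K+2\le\bar K\triangleq\frac{2(1+5\epsilon)a^2}{1-\rho^2}.$$

If $D^{-1/L}\le1-\epsilon$, then $\rho\ge D^{-1/L}$ and $\frac L2(1-\rho^2)\ge(1-\epsilon^2)R\ge(1+5\epsilon)a^2$. Otherwise $\rho=1-\epsilon$, and

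$$\bar K\log(1/\rho)\le(1+5\epsilon)a^2/\rho^2\le R\le\log D<L\log(1/\rho).$$

In both cases, $\bar K\le L$ and $\rho^{-K}\le D$. It remains to prove recovery. Define

$$\alpha=\sqrt{2(1+\epsilon)a},\qquad b=\lceil\eta^{1+\epsilon/2}m\rceil,\qquad J=\left\lceil\frac{4a}{\log(1/\rho)}\right\rceil,$$

$$\mathcal W_l=\bigcup_{j>l}\mathcal T_j,\qquad E_l=\frac{N_l\rho^{2l+2}}{2(1+4\epsilon)a}.$$

Then $\|x_{\mathcal W_l}\|^2\le E_l$, $\rho^J\le\eta^4$, $K\le Ca^2$, $J\le Ca$, and $c\le\beta J\le C$. In particular, $N_{l-3J}\le CN_l$.

Say that index $i$ is *hit* in pass $j$ if $|A_i^\intercal r_j|\ge\lambda_j/2$. An index is hit in the pass that selects it, and never afterwards. Let $\mathcal G_l$ be the event that $\lambda_j\ge\alpha\|y_{j-1}\|$ for all $j\le l$.

### B. Two Probabilistic Estimates

Suppose that $y_{l-1}\neq0$. Let $X^\circ$ and $r^\circ$ be the solution and residual of pass $l$ when that pass alone is restricted to the true columns. For $i\notin\mathcal T\cup\mathcal S_{l-1}$, put $\xi_i=|A_i^\intercal r^\circ|/\|y_{l-1}\|$.

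**Lemma 3.** *W.h.p., for each $l\le K+1$ such that $\mathcal G_l$ holds and $y_{l-1}\ne0$,*

$$\sum_i(\xi_i-\alpha+2)_+^2\le b,\qquad|\{i:\xi_i\ge\alpha/2-1\}|\le\eta^{1/4}m.$$

*Proof:* Fix $\mathcal F\subseteq\mathcal T^c$, and run $l-1$ passes on the columns $\mathcal T\cup\mathcal F$ only. The full run has $\mathcal S_{l-1}\setminus\mathcal T=\mathcal F$ exactly when this restricted run selects all of $\mathcal F$, and its residuals satisfy $|A_i^\intercal r_j|\le\lambda_j$ for all $j<l$ and $i\notin\mathcal T\cup\mathcal F$.

Condition on this event and on $A_{\mathcal T\cup\mathcal F}$, which determines $r^\circ$, $y_{l-1}$, and $\mathcal G_l$. The remaining columns are independent. On $\mathcal G_l$, each is a standard Gaussian vector conditioned on a set of probability at least $1-2Ke^{-\alpha^2/2}\ge\frac12$.

Since $\|r^\circ\|\le\|y_{l-1}\|$, the two quantities have conditional means at most $Cme^{-(\alpha-2)^2/2}$ and $Cme^{-(\alpha/2-1)^2/2}$. These are less than half the stated bounds. Both variances are at most $Cm$, so Chebyshev's inequality completes the proof. ∎

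We must also show that the weakest clusters are not selected prematurely, which would leave too few dimensions for the later passes. Early in the run, these clusters are too small for Proposition 1 to control. We use a change of variables that turns their indices into false indices.

**Lemma 4.** *W.h.p., the following holds for each $l\le K+1$. Suppose that $\mathcal G_l$ holds and that, in the first $l$ passes, at most $\eta^{1/5}m$ false indices are hit and at least $\eta^2m$ indices of $\mathcal W_{l+J}\setminus\mathcal W_{l+2J}$ are not hit. Then at most $N_{l+3J}/a$ indices of $\mathcal W_{l+3J}$ are hit in these passes.*

*Proof:* Write $\mathcal W=\mathcal W_{l+3J}$ and $N=N_{l+3J}$, so that $|\mathcal W|\le N$. We may assume $\mathcal W\neq\emptyset$. W.h.p., $\|A\|\le3\sqrt m$. Fix $\mathcal V\subseteq\mathcal W_{l+J}\setminus\mathcal W_{l+2J}$ of size $\lceil\eta^2m\rceil$. Let $\mathcal E_{\mathcal V}$ be the event that $\|A\|\le3\sqrt m$, the hypotheses hold, no index of $\mathcal V$ is hit in the first $l$ passes, and the conclusion fails.

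Let $\tilde x=x-x_{\mathcal W}$, and define

$$\tilde A=A+u\,\mathrm{sgn}(x_{\mathcal V})^\intercal,\qquad u=Ax_{\mathcal W}/\|x_{\mathcal V}\|_1.$$

Then $\tilde A\tilde x=Ax$. On $\mathcal E_{\mathcal V}$,

$$\|u\|\le\frac{3m\rho^{l+3J}}{\eta^2m\rho^{l+2J}/2}\le6\eta^2.$$

Only the columns in $\mathcal V$ have moved. They were not hit, and $\|r_j\|\le\lambda_j/\alpha$, so they still satisfy (1). Hence the first $l$ passes for $(\tilde A,\tilde x)$ have the same solutions and residuals as those for $(A,x)$.

The linear map $A\mapsto\tilde A$ has determinant one, because $\mathcal V\cap\mathcal W=\emptyset$. On $\mathcal E_{\mathcal V}$, it increases the squared Frobenius norm by at most

$$2\|A\|\|u\|\sqrt{|\mathcal V|}+\|u\|^2|\mathcal V|\le C\eta^3m.$$

Consequently, $\mathsf P(\mathcal E_{\mathcal V})\le e^{C\eta^3m}\mathsf P(\mathcal E)$. Here $\mathcal E$ is the event that the first $l$ passes, for the signal $\tilde x$ and a standard Gaussian matrix, hit $p>N/a$ indices of $\mathcal W$ and $q\le\eta^{1/5}m$ indices of $\mathcal T^c$.

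For the signal $\tilde x$, the indices in $\mathcal W\cup\mathcal T^c$ are exchangeable. Given $p+q$, the count $p$ is therefore hypergeometric. On $\mathcal E$, it exceeds its conditional mean by

$$\frac{p(m-k)-q|\mathcal W|}{|\mathcal W|+m-k}\ge\frac{cN}a.$$

By Hoeffding's inequality for sampling without replacement [16], an excess of $t$ has probability at most $e^{-2t^2/|\mathcal W|}$. Thus $\mathsf P(\mathcal E)\le e^{-c\eta m/a^2}$. There are at most $e^{Ca\eta^2m}$ sets $\mathcal V$, and a union bound completes the proof. ∎

### C. The First $K+1$ Passes

Assume the conclusions of Proposition 1 and Lemmas 3 and 4. If $x^{(l)}=0$ at any time, recovery has occurred, so assume otherwise. We prove the following by induction for $0\le l\le K+1$.

1. The event $\mathcal G_l$ holds.
2. Each of the first $l$ passes selects at most $20b$ false indices and hits at most $2\eta^{1/4}m$ false indices.
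3. $\|x^{(l)}\|^2\le(1+\epsilon)E_l$.
4. $|n_l-N_l|\le a^{-1/4}N_l$.
5. At most $N_{l+3J}/a$ indices of $\mathcal W_{l+3J}$ are hit in the first $l$ passes.

These claims hold for $l=0$, and Claim 5 is trivial for $l<0$. Claim 2 bounds the total number of false selections by $\eta n/a^3$, and the total number of false hits by $\eta^{1/5}m$. Hence Claims 1, 2, and 4 imply (3).

Assume the claims through time $l-1$, and write $\nu=n_{l-1}$ and $y=y_{l-1}$. Parts (a)–(c) below refer to Proposition 1 at time $l-1$.

*Claim 1.* By (b) and Claims 3 and 4,

$$\frac{\lambda_l^2}{\|y\|^2}\ge(1-o(1))\frac{(1-\epsilon/2)^2(1+4\epsilon)}{1+\epsilon}\,2a\ge\alpha^2.$$

*Claim 2.* By (a) and Lemma 1, each of $X^{(l)}$ and $X^\circ$ has at most $16\nu/a$ true nonzero entries. Let $h=X^{(l)}-X^\circ$, and define

$$\mathcal F=\{i:\xi_i\|y\|>\lambda_l-\|y\|\},\qquad\mathcal U=\mathcal F\cup(\mathrm{supp}(h)\cap\mathcal T).$$

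By Lemma 3, $|\mathcal F|\le b$, so $\mathcal U$ is $\frac12$-light. Since $A^{(l-1)}h=r^\circ-r_l$,

$$\|r^\circ-r_l\|^2=\sum_ih_iA_i^\intercal(r^\circ-r_l).$$

The terms with $i\in\mathcal T$ are nonpositive, by the optimality conditions of the two problems. Each other nonzero term is at most $|h_i|(\xi_i\|y\|-\lambda_l)$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\|r^\circ-r_l\|^2+\|y\|\,\|h_{\mathcal U^c}\|_1\le\sqrt b\,\|y\|\,\|h_{\mathcal U}\|.$$

Thus (c) applies, and it yields $\|r^\circ-r_l\|\le3\|y\|\sqrt{b/\nu}$.

By (b), any $19b$ columns of $A^{(l-1)}$ form a matrix of squared norm at most $2\nu$. Hence fewer than $19b$ indices satisfy $|A_i^\intercal(r^\circ-r_l)|\ge\|y\|$. Apart from these, a selected false index belongs to $\mathcal F$, and a hit false index has $\xi_i\ge\alpha/2-1$. Claim 2 follows from Lemma 3. In particular, $\mathcal B_l$ is $\frac12$-light.

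*Claim 3.* Let $g=x^{(l-1)}-X^{(l)}$, so that $r_l=A^{(l-1)}g$. By (b) and $\|r_l\|\le\|y\|$, we have $\|g\|\le2\|x^{(l-1)}\|$. Define

$$z=X^{(l)}+A^\intercal r_l/\nu,\qquad\theta=\lambda_l/\nu\in\left[(1-\tfrac58\epsilon)\rho^l,\ (1-\tfrac38\epsilon)\rho^l\right].$$

By (1), $i\in\mathcal B_l$ exactly when $|z_i|>\theta$, and a hit index has $|z_i|\ge\theta/2$.

Let $\mathcal V$ be any $\frac12$-light set. Consider the span of $x^{(l-1)}$ and the coordinate vectors in $\mathcal B_l\cup\mathcal V$. On this space, (b) shows that the bilinear form of $A^{(l-1)\intercal}A^{(l-1)}/\nu-I$ has norm at most $5a^{-1/5}$. Applying this to $g$ gives

$$\|(z-x)_{\mathcal V}\|\le10a^{-1/5}\|x^{(l-1)}\|.\tag{8}$$

Call $i\in\mathcal T\setminus\mathcal S_{l-1}$ *erratic in pass $l$* if $|z_i-x_i|\ge\epsilon\rho^l/8$. By (8) and Claim 3 at time $l-1$, a $\frac12$-light set of erratic indices has at most $Ca^{-7/5}N_{l-1}$ elements. This is far below the permitted size $\nu a^{-1/2}/2$. Therefore the set of all erratic indices is $\frac12$-light, and

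$$|\{i:i\text{ is erratic in pass }l\}|\le Ca^{-7/5}N_{l-1}.\tag{9}$$

Comparing the magnitudes with $\theta$ shows that the following indices are erratic in pass $l$:

- *missed* indices, namely those in $\mathcal M_l\triangleq\mathcal T\setminus(\mathcal W_l\cup\mathcal S_l)$;
- indices of $\mathcal W_l$ that are selected in pass $l$;
- indices of $\mathcal W_{l+J}$ that are hit in pass $l$.

A missed index also satisfies $|z_i-x_i|\ge|x_i|-\theta\ge\epsilon|x_i|/8$. By (8),

$$\|x_{\mathcal M_l}\|^2\le Ca^{-2/5}\|x^{(l-1)}\|^2.\tag{10}$$

Since $E_{l-1}\le CE_l$, we conclude that $\|x^{(l)}\|^2\le E_l+Ca^{-2/5}E_l\le(1+\epsilon)E_l$.

*Claim 4.* We have

$$n_l-N_l=|\mathcal M_l|-|\mathcal S_l\setminus\mathcal T|-|\mathcal S_l\cap\mathcal W_l|.$$

The first two terms are bounded by (9) and Claim 2. For the third, Claim 5 shows that at most $N_l/a$ indices of $\mathcal W_l$ were selected by time $l-3J$. The others were erratic in one of the last $3J$ passes, so they number at most

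$$3J\cdot Ca^{-7/5}N_{l-3J}\le Ca^{-2/5}N_l.$$

This proves Claim 4.

*Claim 5.* We may assume $l+3J<K$, since otherwise $\mathcal W_{l+3J}$ is empty. Then $|\mathcal W_{l+J}\setminus\mathcal W_{l+2J}|\ge cN_l$. By Claim 5 at time $l-2J$, at most $N_l/a$ of these indices were hit by that time. Those hit later were erratic, so they number at most $Ca^{-2/5}N_l$. At least $\eta^2m$ of them are therefore not hit, and Lemma 4 applies. The induction is complete.

### D. The Last Pass

Since $\mathcal W_K=\emptyset$, applying (10) at times $K$ and $K+1$ gives

$$\|x^{(K+1)}\|^2\le Ca^{-9/5}N_K\rho^{2K}.$$

Hence $\mathcal U=\mathrm{supp}(x^{(K+1)})$ has size $k'\le Ca^{-9/5}N_K\le n_{K+1}a^{-3/2}/8$.

Let $h=X^{(K+2)}-x^{(K+1)}$. Comparing the objective at these two vectors, with $\lambda_{K+2}=1$, gives

$$\tfrac12\|A^{(K+1)}h\|^2+\|h_{\mathcal U^c}\|_1\le\sqrt{k'}\|h_{\mathcal U}\|.$$

By Proposition 1(c) at time $K+1$, $\|h_{\mathcal U}\|\le18\sqrt{k'}/n_{K+1}$, which tends to zero as $m\to\infty$. The nonzero magnitudes are at least $\rho^K/2$, which does not depend on $m$. Thus the last pass selects all of $\mathcal U$, and MPL recovers $x$. ∎

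## Appendix C: Proof of Theorem 2

We may assume $k\le n$, since otherwise recovery is impossible. A successful run has at most $n-k\le\eta n$ false selections. In this appendix, let $\alpha=\sqrt{(2-\epsilon)a}$.

**Lemma 5.** *W.h.p., every successful schedule satisfies $\lambda_l\ge\alpha\|r_l\|$ for all $l\le L$.*

*Proof:* Fix a schedule and a set $\mathcal F\subseteq\mathcal T^c$ with $|\mathcal F|\le\eta n+L$. Run MPL on the columns $\mathcal T\cup\mathcal F$ only. Its residuals are independent of the other columns, of which there are at least $cm$. If $r_l\ne0$, each of these columns independently satisfies $|A_i^\intercal r_l|>\alpha\|r_l\|$ with probability at least $c\eta^{1-\epsilon/2}/\sqrt a$. The probability that none does is at most

$$\exp(-cm\eta^{1-\epsilon/2}/\sqrt a).$$

For large $m$, the schedule, the set $\mathcal F$, and the index $l$ can be chosen in at most $e^{Ca\eta m}$ ways. Hence, w.h.p., such a column exists for every choice with $r_l\neq0$.

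Now consider a successful run. Let $\mathcal F$ contain its false selections. For each $l$, also include one maximizer of $|A_i^\intercal y_{l-1}|$, if that maximizer is false. The restricted run then coincides with the full run, and (1) gives the claim. ∎

Assume the conclusions of Proposition 1 and Lemma 5, and suppose that some schedule succeeds. Then $n_L\le\eta n$. Let $p<L$ be the last index with $n_p\ge a^2\eta n$. Condition (3) holds at all times $l\le p$.

For $l\le p+1$, Proposition 1(a) and Lemma 1 give $|\mathcal B_l\cap\mathcal T|\le16n_{l-1}/a$, and hence $|\mathcal B_l|\le17n_{l-1}/a$. In particular, $n_p\le2a^2\eta n$. Using $\log(n_{l-1}/n_l)\le|\mathcal B_l|/n_l$, we obtain

$$\sum_{l=1}^p\frac{|\mathcal B_l\cap\mathcal T|}{n_{l-1}}\ge\left(1-\frac{17}a\right)\log\frac n{n_p}-\frac1{a^2}\ge(1-o(1))a.\tag{11}$$

Each set $\mathcal B_l\cap\mathcal T$ is 1-light at time $l-1$. By Proposition 1(b), Lemma 1 therefore applies with $\kappa=(1+2a^{-1/5})^2$. Writing $q_l=\|y_l\|^2/\|y_{l-1}\|^2$ and combining (2) with (11) gives

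$$\sum_{l=1}^p(1-q_l)\ge(2-\epsilon-o(1))a^2.\tag{12}$$

On the other hand, at least $n_p-\eta n$ true indices remain at time $p$. By Proposition 1(b),

$$\prod_{l=1}^pq_l=\frac{\|y_p\|^2}{\|y_0\|^2}\ge\frac{n_p\|x^{(p)}\|^2}{2n\|x\|^2}\ge\frac{n_p(n_p-\eta n)}{2n^2D^2}\ge\frac{\eta^2}{D^2}.$$

Pad $q_1,\dots,q_p$ with ones to length $L$. The inequality of arithmetic and geometric means yields

$$\sum_{l=1}^p(1-q_l)\le L\left(1-(\eta/D)^{2/L}\right)\le L(1-D^{-2/L})+L(1-\eta^{2/L})\le2R(L,D)+2a.\tag{13}$$

Finally, (12) and (13) imply $R(L,D)\ge(1-\epsilon/2-o(1))a^2$, where the error term does not depend on $L$ or $D$. For large $a$, this contradicts the assumption $R(L,D)\le(1-\epsilon)a^2$. ∎
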